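# A short proof that the slope algorithm, with one correction, finds an optimal basis

Claude

*Autonomous unpublished manuscript*

**Abstract** The double pivot simplex method of Vitor and Easton chooses its leaving variables with the slope algorithm. Their main theorem states that this algorithm finds an optimal basis of any bounded linear program with two nonnegative variables, positive costs and nonnegative right-hand sides. The printed algorithm needs one correction: constraints with two negative coefficients, which are redundant, must be left out of its scan. A five-constraint example shows that the theorem fails otherwise. This paper proves the theorem for the corrected algorithm, together with the unboundedness test and the $O(r\log r)$ running time for $r$ constraints. Degenerate instances are included. One elementary lemma replaces the ten preliminary results of the original proof. The theorem also follows for every run of the printed algorithm that does not return a constraint with two negative coefficients.

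**Keywords** Linear programming · Simplex method · Double pivots · Slope algorithm · Optimal basis

**Mathematics Subject Classification** 90C05 · 90C49

## 1 Introduction

The simplex method (Dantzig 1951) brings one variable into the basis at a time and uses the ratio test to decide which variable leaves. Vitor and Easton (2018) bring in two variables at a time, as does Yang (2019) with a different entering rule. The ratio test then becomes a linear program in two variables. Megiddo (1983) and Dyer (1984) solve such programs in linear time. A pivot, however, needs an optimal basis, and at a degenerate optimum a pair of tight constraints need not give one.

Vitor and Easton designed the slope algorithm (SA) for this task. It sorts the constraints by slope and scans them outward from the objective direction. Their Theorem 4 states that its output determines an optimal basis. The argument divides the constraints into nine sign classes and rests on two lemmas, three theorems and five corollaries. These results characterize unboundedness, identify constraints that do not support the feasible region, and examine four families of directions at the final point. Yang and Vitor (2021) restate SA and refer for its theory to the original paper and to later work, including Vitor (2019).

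The same kind of scan appears in computational geometry. Abrahamsen (2015) and Abrahamsen and Walczak (2018) find common tangents of two polygons by advancing two pointers alternately and resetting one whenever the other meets a violation. The latter paper credits a related scan for convex hull edges to Pilz (see Barba et al. 2015), and the alternating walk to Even and Shiloach (1981).

This paper gives a short, self-contained analysis of SA. Its main observation concerns the two constraints that define the current point and a third constraint that the point violates. Because the origin is feasible, their three normals lie in one half-plane. Consequently, exchanging constraints cannot increase the left-hand side of any constraint lying between the new pair. Feasibility becomes a loop invariant, and optimality of the basis follows from one identity.

Three ingredients are borrowed. The step count is the argument of Abrahamsen (2015, Theorem 6). The invariant extends that of Abrahamsen and Walczak (2018, Lemma 4.2) to the constraints between the current pair. The view of SA as a dual simplex method is mentioned by Vitor and Easton themselves. Comparisons below are with their 2018 proof. The texts of Vitor (2019) and Barba et al. (2015) were not available for comparison.

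Theorem 4 of Vitor and Easton cannot be proved exactly as printed, because Example 1 below refutes it. Deleting certain redundant constraints before the scan repairs the algorithm, and the theorem then holds for every input allowed in its original statement.

Section 2 fixes notation. Section 3 analyzes the scan, and Section 4 derives the optimal basis and the double pivot. Section 5 concludes.

## 2 Linear programming basics and notation

Consider maximizing $z=c^Tx$ subject to $Ax=b$ and $x\ge0$, where $A$ has $r$ rows. A *basis* $BV$ is a tuple of $r$ indices whose columns are linearly independent. It is *feasible* if setting the other variables to zero gives a nonnegative solution. Eliminating the basic variables expresses the objective uniquely as $z=\bar z-\sum_{i\notin BV}\bar c_ix_i$. A feasible basis is *optimal* if every reduced cost $\bar c_i$ is nonnegative.

The problem solved by SA, called S2LP, is

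$$\text{maximize } c^Tx\quad\text{subject to}\quad a_i^Tx\le b_i\ \ (i=1,\dots,r),\qquad x=(x_1,x_2)\ge0,$$

where $c_1,c_2>0$ and every $b_i\ge0$. Nothing else is assumed, so parallel, repeated and concurrent constraints are allowed. Arithmetic is exact and has unit cost.

Write $-x_1\le0$ and $-x_2\le0$ as constraints $r+1$ and $r+2$, and let $w_i=b_i-a_i^Tx$ be the slack of constraint $i$. The standard form of S2LP, called SS2LP, has exactly these slacks as its variables:

$$x_1=w_{r+1},\qquad x_2=w_{r+2},\qquad x_{i+2}=w_i\quad(i=1,\dots,r).\tag{1}$$

## 3 The slope algorithm

Call a constraint *trivial* if its two coefficients are both zero or both negative. Every $x\ge0$ satisfies a trivial constraint. The normal of any other constraint has a polar angle in $[-\pi/2,\pi]$.

List the nontrivial constraints by angle, breaking ties arbitrarily. Let $\rho_i$ be the index of the constraint in position $i$, and put $u_i=a_{\rho_i}$ and $\beta_i=b_{\rho_i}$. The list includes both nonnegativity constraints, so the angles $\theta_i$ of the vectors $u_i$ satisfy

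$$-\pi/2=\theta_1\le\theta_2\le\dots\le\theta_m=\pi,\qquad m\le r+2.$$

Let $\gamma\in(0,\pi/2)$ be the angle of $c$. A pair of positions $(j,k)$ is a *bracket* if

$$\theta_j<\gamma\le\theta_k<\theta_j+\pi.$$

The two normals of a bracket are linearly independent, and $c$ is a nonnegative combination of them. Denote by $x(j,k)$ the unique point at which both constraints are tight. The following lemma describes what happens when a violated constraint replaces one end of a bracket.

**Lemma 1** *Let $(j,k)$ be a bracket and let $x=x(j,k)$.*

(i) *If $h<j$ and $u_h^Tx>\beta_h$, then $(h,k)$ is a bracket and $u_i^Tx(h,k)\le u_i^Tx$ for $h\le i\le k$.*

(ii) *If $l>k$ and $u_l^Tx>\beta_l$, then $(j,l)$ is a bracket and $u_i^Tx(j,l)\le u_i^Tx$ for $j\le i\le l$.*

*Proof* (i) The right-hand sides are nonnegative, so $u_h^Tx>0$, $u_j^Tx\ge0$ and $u_k^Tx\ge0$. Thus all three normals lie in the half-plane $H=\{v:v^Tx\ge0\}$, with $u_h$ in its interior.

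Turn a ray counterclockwise from $u_h$ to $u_j$, and then on to $u_k$. The first turn is $\theta_j-\theta_h<\gamma+\pi/2<\pi$, and the second is $\theta_k-\theta_j<\pi$. Each turn therefore sweeps only nonnegative combinations of its two ends, and so stays in $H$. A ray that starts in the interior of $H$ and never leaves $H$ turns by less than $\pi$. Hence $\theta_k-\theta_h<\pi$, and $(h,k)$ is a bracket.

Let $d$ be the unit vector with angle $\theta_k+\pi/2$. Then

$$u_i^Td=-\|u_i\|\sin(\theta_k-\theta_i)\le0\qquad(h\le i\le k).$$

This quantity is zero for $i=k$ and negative for $i=h$. Therefore $x(h,k)=x+td$ with $t=(\beta_h-u_h^Tx)/(u_h^Td)>0$, and the inequalities follow.

(ii) Argue in the same way, turning clockwise from $u_l$ to $u_k$ and then to $u_j$. The first turn is $\theta_l-\theta_k\le\pi-\gamma<\pi$. Take $d$ with angle $\theta_j-\pi/2$, so that $u_i^Td=-\|u_i\|\sin(\theta_i-\theta_j)$. □

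SA (Algorithm 1) keeps a bracket $(j',k')$ and two pointers $j$ and $k$ that move away from it. One execution of line 7 or line 8 is a *step*. A step that finds a violation is an *exchange*.

**Algorithm 1** The slope algorithm, with trivial constraints deleted

```
1: Append the nonnegativity constraints and delete the trivial constraints;
2: Sort the remaining constraints by angle;
3: Find s with θ_s < γ ≤ θ_{s+1};
4: if θ_{s+1} − θ_s ≥ π then return "unbounded";
5: j, j' ← s;   k, k' ← s+1;   x̄ ← x(j',k');
6: while j > 1 or k < m do
7:    j ← max(j−1, 1);  if u_jᵀx̄ > β_j then { j' ← j;  k ← k';  x̄ ← x(j',k') };
8:    k ← min(k+1, m);  if u_kᵀx̄ > β_k then { k' ← k;  j ← j';  x̄ ← x(j',k') };
9: return x* = x̄,  z* = cᵀx̄,  j* = ρ_{j'},  k* = ρ_{k'}.
```

**Theorem 1** *On every S2LP, Algorithm 1 stops after one sort and $O(r)$ further operations. If it reports unboundedness, then S2LP is unbounded. Otherwise its final pair $(j',k')$ is a bracket and $x^*=x(j',k')$ is feasible.*

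*Proof* Suppose that the algorithm stops in line 4. Let $d$ be the unit vector with angle $\theta_s+\pi/2$. The difference $\theta_i-\theta_s$ lies in $(-\pi,0]$ for $i\le s$ and in $[\pi,3\pi/2]$ for $i>s$. Thus $u_i^Td=\|u_i\|\sin(\theta_i-\theta_s)\le0$ for every $i$, and $td$ is feasible for all $t\ge0$. Since $c^Td=\|c\|\sin(\gamma-\theta_s)>0$, S2LP is unbounded.

Otherwise the following invariant holds after line 5:

> $j\le j'<k'\le k$, the pair $(j',k')$ is a bracket, and $\bar x=x(j',k')$ satisfies the constraints in positions $j,\dots,k$.

A step without an exchange clearly preserves it. If line 7 makes an exchange, then the violated position $j$ has just been reached, and the old point satisfies positions $j+1,\dots,k'$. By Lemma 1(i), $(j,k')$ is a bracket and the new point still satisfies these positions. It satisfies position $j$ with equality. Since $k$ is reset to $k'$, the invariant is preserved. Lemma 1(ii) handles line 8 in the same way. When the loop ends, $j=1$ and $k=m$, so $\bar x$ is feasible.

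It remains to count steps. At the start and after every exchange, $j=j'$ and $k=k'$. Lines 7 and 8 alternate, so an exchange that increases $k'-j'$ by $t$ comes at most $2t$ steps after the previous exchange or the start. These increases are positive and sum to less than $m$. After the last exchange, or from the start if there is none, the loop ends within $2m$ steps. There are thus at most $4m$ steps, each of constant cost. □

Apart from the deletion in line 1, Algorithm 1 is the algorithm of Vitor and Easton in different notation. They give trivial constraints the key $\alpha=3M$, and give a normal of angle $\theta$ the following key.

| $\theta$ | $-\pi/2$ | $(-\pi/2,0]$ | $(0,\pi/2)$ | $[\pi/2,\pi)$ | $\pi$ |
|---|---|---|---|---|---|
| $\alpha$ | $-2M$ | $-M+\tan\theta$ | $\tan\theta$ | $M-\cot\theta$ | $2M$ |

Here $M$ exceeds $c_2/c_1$ and all finite values of $|\tan\theta_i|$ and $|\cot\theta_i|$. Sorting by $\alpha$ is therefore sorting by angle, and $\alpha<c_2/c_1$ means $\theta<\gamma$. Their unboundedness test lists the cases in which $\theta_{s+1}-\theta_s\ge\pi$, namely:

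- $\theta_s=-\pi/2$ and $\theta_{s+1}\ge\pi/2$;
- $-\pi/2<\theta_s\le0$ and $\theta_{s+1}=\pi$;
- $-\pi/2<\theta_s<0$, $\pi/2<\theta_{s+1}<\pi$ and $\tan\theta_s\le\tan\theta_{s+1}$.

These tangents and cotangents are ratios of coefficients, so no angle has to be computed. With merge sort, the total running time is $O(r\log r)$.

The printed algorithm keeps the trivial constraints at the end of the list and lets $k$ run through them. Example 1 shows that this can give a wrong answer.

*Example 1* Consider the following S2LP.

$$\begin{array}{lrl}
\text{Maximize} & z=2x_1+x_2 & \\
\text{Subject to} & x_1-2x_2\le5 & \quad\text{(C1)}\\
& x_1-x_2\le4 & \quad\text{(C2)}\\
& x_1\le2 & \quad\text{(C3)}\\
& x_1+x_2\le1 & \quad\text{(C4)}\\
& -x_1-3x_2\le0 & \quad\text{(C5)}\\
& -x_1\le0,\quad -x_2\le0 & \quad\text{(C6), (C7)}
\end{array}$$

The printed algorithm sorts the constraints as C7, C1, C2, C3, C4, C6, C5. It starts from C3 and C4 at the point $(2,-1)$. This point passes the tests of C2, C6 and C1, and then violates the trivial constraint C5 before C7 has been reached.

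Now C5 replaces C4, and the point becomes $(2,-2/3)$. It passes C2 and C1 and violates C7, which replaces C3. The algorithm returns $x^*=(0,0)$, $z^*=0$, $j^*=7$ and $k^*=5$. The corresponding basis is not optimal, because $(1,0)$ is feasible and has value $2$. Algorithm 1 never tests C5, replaces C3 by C7, and returns $(1,0)$.

## 4 Optimal bases and the double pivot simplex method

The next result is Theorem 4 of Vitor and Easton (2018) for the corrected algorithm.

**Theorem 2** *On a bounded S2LP, Algorithm 1 returns an optimal solution $x^*$, and the following tuple is an optimal basis of SS2LP.*

(i) *If $\alpha_{j^*}=-2M$, take $BV=(3,\dots,k^*+1,\,1,\,k^*+3,\dots,r+2)$.*

(ii) *If $\alpha_{k^*}=2M$, take $BV=(3,\dots,j^*+1,\,2,\,j^*+3,\dots,r+2)$.*

(iii) *Otherwise, take $BV=(3,\dots,r+2)$ with $j^*+2$ replaced by $1$ and $k^*+2$ replaced by $2$.*

*On an unbounded S2LP, Algorithm 1 reports unboundedness.*

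*Proof* By Theorem 1, a report of unboundedness is always correct. It therefore suffices to show that $x^*$ and $BV$ are optimal whenever line 9 is reached. In that case constraints $j^*$ and $k^*$ form a bracket and are tight at the feasible point $x^*$.

If $\alpha_{j^*}=-2M$, then constraint $j^*$ reads $x_2\ge-\delta$ for some $\delta\ge0$. It is tight at $x^*\ge0$, so $\delta=0$, and $j^*$ may be replaced by $r+2$. Likewise, if $\alpha_{k^*}=2M$, then $k^*$ may be replaced by $r+1$. These cases exclude each other because a bracket spans less than $\pi$. By (1), in all three cases $BV$ now lists every variable except $w_{j^*}$ and $w_{k^*}$.

With $w_{j^*}=w_{k^*}=0$, the $r$ equations of SS2LP have exactly one solution in the remaining $r$ variables, namely the slacks at $x^*$. These slacks are nonnegative, so $BV$ is a feasible basis. Finally, write $c=\lambda a_{j^*}+\mu a_{k^*}$ with $\lambda,\mu\ge0$. For every $x$,

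$$c^Tx=c^Tx^*-\lambda w_{j^*}-\mu w_{k^*}.$$

The two reduced costs are thus $\lambda$ and $\mu$, so both $BV$ and $x^*$ are optimal. □

The original proof of this theorem takes $\alpha_{k^*}\le2M$ for granted. On runs with that property, no correction is needed.

**Corollary 1** *The printed algorithm reports unboundedness exactly when S2LP is unbounded. Whenever it returns a pair with $\alpha_{k^*}\ne3M$, its output satisfies Theorem 2.*

*Proof* The two algorithms make the same unboundedness test. The trivial constraints are sorted last and $k'$ never decreases, so $\alpha_{k^*}\ne3M$ means that none of them caused an exchange. Their tests then leave $j$, $j'$, $k'$ and $\bar x$ unchanged, just like the repeated tests of position $m$ in Algorithm 1. With the same tie-breaking, the two algorithms make the same exchanges and return the same output. □

To apply Theorem 2 to a double pivot, take a feasible basis of a general linear program in standard form, with basis matrix $B$. Let $x_p$ and $x_q$ have negative reduced costs, and hold the other nonbasic variables at zero. Multiplying the equations by $B^{-1}$ gives an SS2LP with costs $(-\bar c_p,-\bar c_q)$ and right-hand side $B^{-1}b\ge0$. Its added slack variables are the current basic variables.

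If this subproblem is unbounded, so is the full program. Otherwise Theorem 2 gives an optimal basis of the subproblem. Multiplication by $B$ preserves linear independence, so this is a feasible basis of the full program. An ordinary pivot on $x_p$ or $x_q$ leads to a feasible point of the same subproblem, so the double pivot improves the objective at least as much. Once the subproblem has been formed, choosing the new basis takes $O(r\log r)$ operations.

## 5 Conclusions and future research

After trivial constraints are deleted, SA finds an optimal basis or detects unboundedness on every S2LP, in linear time after sorting. The proof needs one lemma and one invariant, and it makes no separate case for degeneracy. Implementations that follow the printed pseudocode should add the deletion.

The proof uses the plane through the linear ordering of the normals. It would be interesting to know whether some analogue of Lemma 1 in three dimensions gives an equally simple triple pivot.
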